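\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Arg}{\operatorname{Arg}}

\title{Cumulants of Skellam Flows in a Network,\\Conditionally on Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Proposition~\ref{th:main} below carries the result of \citet{PD21} on two Skellam variables over to Poisson flows in a finite network, with error bounds that are uniform in the network and its parameters.

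Consider a finite connected directed multigraph without loops, on the vertices $0,\dots,m$, with $m\ge1$. For an arc $e$ from $v$ to $w$, put $a_e=\delta_v-\delta_w$, where $\delta_1,\dots,\delta_m$ is the standard basis of $\Z^m$ and $\delta_0=0$. Fix $b\in\Z^m$, and assume that each arc $e$ has $y_e>0$ in some nonnegative integer solution of $\sum_e y_ea_e=b$. Fix also a set $S$ of arcs incident to the vertex $0$. Put $c_e=1$ if $e\in S$ leaves $0$, $c_e=-1$ if $e\in S$ enters $0$, and $c_e=0$ if $e\notin S$.

Given parameters $\lambda_e>0$ and a real number $s$, let
\[
 f(s)=\min_{\theta\in\R^m}\Big(\sum_e\lambda_e\, e^{sc_e+a_e\cdot\theta}-b\cdot\theta\Big),
\]
let $\theta(s)$ be the minimizer, and define
\[
 \mu_e(s)=\lambda_e\, e^{sc_e+a_e\cdot\theta(s)},\qquad
 L(s)=\sum_e\mu_e(s)\,a_ea_e^T,\qquad
 g(s)=-\tfrac12\log\det L(s).
\]
Finally, let $R=\max_v (L(0)^{-1})_{vv}$. This is the largest effective resistance between $0$ and another vertex, when the arcs have conductances $\mu_e(0)$.

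\begin{proposition}\label{th:main}
Let the $Y_e$ be independent Poisson variables of parameters $\lambda_e$, and let $\kappa_r(X)$ be the $r$th cumulant of the conditioned Skellam variable
\[
 X=\Big(\sum_e c_eY_e\ \Big|\ \sum_e Y_ea_e=b\Big).
\]
Put $E=f'(0)$, $V=f''(0)$, $E'=g'(0)$ and $V'=g''(0)$.
\begin{enumerate}
\item\label{it:first} For all values of the parameters and all $r\ge1$,
\[
 |\mean(X)-E|\le m,\qquad |\var(X)-V|\le\frac m2,\qquad
 |\kappa_r(X)-f^{(r)}(0)|\le\frac{4\,r!}{\pi^r}\,m .
\]
\item\label{it:second} There are absolute constants $\eta,C>0$ such that, if $mR\le\eta$, then for all $r\ge1$,
\[
 |\kappa_r(X)-f^{(r)}(0)-g^{(r)}(0)|\le C^r\,r!\;mR .
\]
In particular, $\mean(X)=E+E'+O(mR)$ and $\var(X)=V+V'+O(mR)$ in this range.
\item\label{it:gauss} If $V>0$, the Kolmogorov distance between $(X-E)/\sqrt V$ and a standard Gaussian variable is at most $(m+1)/\sqrt V$.
\item\label{it:sharp} For each $m$, the bounds on the mean and variance in item~\ref{it:first} are optimal up to a factor $4$. The order $mR$ in item~\ref{it:second} is optimal for each $r$, and so is the order $m/\sqrt V$ in item~\ref{it:gauss}.
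\end{enumerate}
\end{proposition}

The assumptions on the network cost no generality. An arc whose parameter is zero, or whose flow is forced to be zero, can be deleted. Only the component of the vertex $0$ then matters, and $X=0$ if it has no arc. Averaging integer solutions, we can write $b=\sum_e y_ea_e$ with all $y_e>0$. Since the $a_e$ span $\R^m$, the function minimized above is strictly convex and tends to infinity. So $\theta(s)$ is well defined and real analytic, and $\sum_e\mu_e(s)a_e=b$.

\citet{PD21} treat the network with $m=1$ and $b=0$ that has arcs $A,D$ from $0$ to $1$ and arcs $B,C$ from $1$ to $0$, with $S=\{A,B\}$ and $\lambda_e=n\tau_e$. There,
\begin{equation}\label{eq:two}
 f(s)=L(s)=2n\sqrt{(\tau_Ae^s+\tau_D)(\tau_Be^{-s}+\tau_C)},
\end{equation}
and our $E,V,E',V'$ are their $nE,nV,E',V'$. They obtain errors $o(1)$ for fixed $\tau$. By item~\ref{it:second}, both of their expansions hold along every sequence of networks and parameters with $mR\to0$. Section~\ref{sec:sharp} shows that both can fail when $mR$ has a positive limit. Other special cases are any number of Skellam variables conditioned to be all equal (a cycle with arcs in both directions), and two-way contingency tables with fixed margins and arbitrary odds ratios (a bipartite graph).

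For a fixed system of constraints with a growing right-hand side, Gaussian limits and the leading term of the mean are known \citep{H74,TKT18}. Saddle point formulas for cumulants under conservation laws are used in physics as large-system approximations \citep{PKPV26}. In growing dimension, \citet{BH10} give Gaussian estimates for numbers of integer points, and \citet{DLP26} study concentration, fluctuations and partition functions of Poisson tables. \citet{D26} gives Bessel approximations for sums conditioned on their differences. The contribution here is the control of the variance and higher cumulants by $m$ alone, together with the two-term expansion with error $O(mR)$. We know of neither in earlier work.

\section{Univariate Case: Phase of a Coefficient}

We first compare the argument of a coefficient of a polynomial with the argument of its saddle point value. Complex saddle points are a usual tool for the asymptotics of real-rooted polynomials, see for instance \citet{CJ26}. Here we need an inequality that holds at finite degree.

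Let $\HH$ be the open upper half-plane, and fix an integer $k\ge1$. Call a function \emph{admissible} if it is a finite sum
\[
 \varphi(x)=\text{constant}+\sum_l\nu_l\Log(x+w_l),\qquad \nu_l>0,\quad w_l\in\HH,\quad \sum_l\nu_l>k .
\]
The rational function $x\varphi'(x)-k$ has no pole in $\overline\HH\cup\{\infty\}$. It is positive at infinity and negative at $0$. Its imaginary part is positive for $x<0$ and negative for $x>0$. By the argument principle, it has exactly one zero $x_\varphi$ in $\HH$, and this zero is simple. Define
\[
 \Sigma(\varphi)=\varphi(x_\varphi)-k\Log x_\varphi .
\]
If $\varphi_0$ and $\varphi_1$ are admissible, so is $\varphi_t=(1-t)\varphi_0+t\varphi_1$ for $0\le t\le1$. The critical point $x_{\varphi_t}$ is smooth in $t$, so $\frac{d}{dt}\Sigma(\varphi_t)=(\varphi_1-\varphi_0)(x_{\varphi_t})$. Therefore
\begin{equation}\label{eq:contraction}
 |\im\Sigma(\varphi_1)-\im\Sigma(\varphi_0)|\le\sup_{\HH}|\im\varphi_1-\im\varphi_0| .
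\end{equation}

Let $p=\sum_j p_jx^j$ be a polynomial of degree $d$ whose zeros lie in the open lower half-plane. By the Gauss--Lucas theorem, its nonzero derivatives have the same property. Their logarithmic derivatives at $0$ show that $\im(p_j/p_{j-1})<0$ for $1\le j\le d$. Given a branch of $\log p$ on $\overline\HH$, we set
\[
 \arg p_k=\im\log p(0)+\sum_{j=1}^k\Arg\frac{p_j}{p_{j-1}} .
\]

\begin{lemma}[Saddle Point Phase]\label{th:phase}
For such a polynomial, if $2\le k\le d-2$, then $|\arg p_k-\im\Sigma(\log p)|<\pi$.
\end{lemma}

\begin{proof}
\emph{Maxima on circles.}
Let $h$ be any nonzero polynomial without zeros in $\HH$. Put $G(x)=h(x)/x^k$ and $\mM(r)=\max_{|x|=r}|G(x)|$. We claim that, for $x\in\HH$,
\begin{align}
 xG'(x)/G(x)\in\R\quad&\Longrightarrow\quad |G(x)|=\mM(|x|),\label{eq:circle}\\
 G'(x)=0\quad&\Longrightarrow\quad |G(x)|=\mM(|x|)=\min\mM.\label{eq:minmax}
\end{align}
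Write the zeros of $h$ as $-w_l$, put $z_l=x/(x+w_l)$, and suppose that $\beta=\sum_l z_l=xh'(x)/h(x)$ is real. Taking imaginary parts in $\sum_l1/(x+w_l)=\beta/x$ and using $\im w_l\ge0$ gives $\sum_l|z_l|^2\le\beta$. For $|t|=1$ we have $2\re(t-1)=-|t-1|^2$, so
\[
 \Big|\frac{h(xt)}{h(x)}\Big|^2=\prod_l|1+z_l(t-1)|^2
 \le\exp\Big(|t-1|^2\Big(\sum_l|z_l|^2-\beta\Big)\Big)\le1 .
\]
This proves \eqref{eq:circle}. By the three circles theorem, $\log\mM(|x|e^y)$ is convex in $y\in\R$. It dominates $\log|G(xe^y)|$, with equality at $y=0$. If $G'(x)=0$, this minorant has derivative zero at $y=0$, and \eqref{eq:minmax} follows.

\emph{Reduction to a real polynomial.}
Multiply $p$ by a constant so that $\im\Sigma(\log p)=0$. Let $\bar p$ be the polynomial with conjugate coefficients, so that $|\bar p/p|\le1$ on $\overline\HH$. For $0<\rho<1$ and real $\alpha$, the polynomial $h_{\rho,\alpha}=e^{i\alpha}p+\rho e^{-i\alpha}\bar p$ has degree $d$ and no zero in $\overline\HH$. Take
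\[
 \log h_{\rho,\alpha}=i\alpha+\log p+\Log(1+\rho e^{-2i\alpha}\bar p/p).
\]
By \eqref{eq:contraction}, $|\im\Sigma(\log h_{\rho,\alpha})-\alpha|\le\pi/2$. By continuity, $\Sigma(\log h_{\rho,\alpha})$ is real for some $\alpha=\alpha(\rho)\in[-\pi/2,\pi/2]$. Let $G_\rho$, $\mM_\rho$ and the critical point $x_\rho\in\HH$ correspond to this choice. Then $G_\rho(x_\rho)>0$.

Let $\rho\to1$ along a sequence on which $\alpha(\rho)$ has a limit $\alpha$. From now on, $h$ is the limit $e^{i\alpha}p+e^{-i\alpha}\bar p$, which is a real polynomial. Since $p_1/p_0$ and $p_d/p_{d-1}$ are not real, $h$ has a nonzero coefficient of index at most $1$, and another of index at least $d-1$. Hence $G$ has poles at $0$ and $\infty$. By Hurwitz's theorem, all zeros of $h$ are real. Cauchy's inequalities and \eqref{eq:minmax} give
\[
 \big|[x^j]h_{\rho,\alpha(\rho)}\big|\,|x_\rho|^{j-k}\le\mM_\rho(|x_\rho|)\le\mM_\rho(1).
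\]
Applied to those two indices, this keeps $x_\rho$ away from $0$ and $\infty$. A limit point $x^*\in\overline\HH\setminus\{0\}$ satisfies
\[
 G'(x^*)=0,\qquad G(x^*)=\mM(|x^*|)=\min\mM>0 .
\]

\emph{Steepest descent.}
Write $\log(G(x^*e^\zeta)/G(x^*))\sim a\zeta^j$ as $\zeta\to0$, with $a\ne0$ and $j\ge2$. For real $v$ slightly below $G(x^*)$, the equation $G(x)=v$ has $j$ branches of solutions, which leave $x^*$ in the directions where $a\zeta^j<0$. Each of the half-planes $\im\zeta>0$ and $\im\zeta<0$ contains such a direction. For $j\ge3$, this holds because the directions are equally spaced. For $j=2$, maximality on the circle gives $\re a\ge0$, so the two opposite directions are not real.

Unless $x^*$ is a negative real number, follow a branch $x(v)$ that starts with $\im\zeta>0$, hence in $\HH$, as $v$ decreases. While $x\in\HH$ and $0<v<\min\mM$, the number $xG'(x)/G(x)$ is not real, by \eqref{eq:circle}. So the branch can be continued, and
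\[
 \frac{d\arg x}{dv}=\frac1v\im\frac{G(x)}{xG'(x)}\ne0 .
\]
Thus $\arg x$ increases strictly along the branch. The branch is algebraic and stays away from the poles $0$ and $\infty$, so it has finite length and an endpoint. As $h$ has only real zeros, this endpoint is real, and therefore negative. In the same way, unless $x^*$ is a positive real number, a branch with decreasing argument joins $x^*$ to the positive half-line.

We have obtained a path $\gamma$ from the positive to the negative half-line, along which $\arg x$ increases and $G>0$, except possibly at the ends. Closing it with its mirror image, we get
\[
 2\re(e^{i\alpha}p_k)=[x^k]h=\frac1\pi\im\int_\gamma G(x)\frac{dx}x=\frac1\pi\int_\gamma G(x)\,d\arg x>0 .
\]
Since $|\alpha|\le\pi/2$, the coefficient $p_k$ is not a negative real number.

\emph{Conclusion.}
The difference $\arg p_k-\im\Sigma(\log p)$ is therefore never an odd multiple of $\pi$. It depends only on the zeros of $p$, and continuously so. These zeros range over a connected set. For $p=(x+i)^d$, the critical point is $ik/(d-k)$ and both terms equal $(d-k)\pi/2$. Hence the difference always lies in $(-\pi,\pi)$.
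\end{proof}

\section{Multivariate Case: One Constraint at a Time}

A polynomial is \emph{stable} if it does not vanish when all its variables are in $\HH$. Differentiating a stable polynomial, or setting a variable to $0$, gives a stable polynomial or zero \citep[Lemma~2.4]{W11}.

A stable polynomial $P$ in $d$ variables with nonnegative coefficients has no zero on the convex set $\HH^d\cup(0,\infty)^d$. We write $\arg P$ for its continuous argument on this set that vanishes on $(0,\infty)^d$. If $\partial_jP\ne0$, then $\im(\partial_jP/P)<0$ on $\HH^d$. Approaching the positive orthant determines the multiple of $2\pi$, and gives
\begin{equation}\label{eq:derivative}
 -\pi<\arg\partial_jP-\arg P<0\qquad\text{on }\HH^d .
\end{equation}

The next lemma eliminates the variables one after the other. This scheme comes from \citet{G08}, who used it to bound the size of a coefficient.

\begin{lemma}[Coefficients of Powers]\label{th:powers}
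Let $P(x_1,\dots,x_m,u)$ be stable with nonnegative coefficients, and let $k\in\Z_{\ge0}^m$ satisfy $[x^k]P\ne0$. Then $[x^k]P$ is a stable polynomial in $u$, and for all $u\in\HH$ and $N\ge1$,
\[
 \Big|\arg[x^k]P-\frac1N\arg[x^{Nk}]P^N\Big|\le m\pi\Big(1+\frac1N\Big).
\]
If also $[x^{k+\delta_v}]P\ne0$, then $0\le\arg[x^k]P-\arg[x^{k+\delta_v}]P\le\pi$ on $\HH$.
\end{lemma}

\begin{proof}
Stability follows from $k!\,[x^k]P=\partial^kP(0,u)$. Write $\mathbf 1=(1,\dots,1)$. As $\varepsilon\to0^+$,
\begin{equation}\label{eq:limit}
 \arg\partial^kP(i\varepsilon\mathbf 1,u)\to\arg[x^k]P(u),
\end{equation}
because the values on the segment from $(\varepsilon\mathbf 1,1)$ to $(i\varepsilon\mathbf 1,u)$ converge uniformly to nonzero limits. Together with \eqref{eq:derivative}, this proves the last assertion.

For the main inequality, we may replace $P$ by $P\prod_jx_j^2(1+\varepsilon x_j)^2$ and $k$ by $k+2\cdot\mathbf 1$, and let $\varepsilon\to0^+$ at the end. So assume that all $k_j\ge2$ and that $[x^{k+2\cdot\mathbf 1}]P\ne0$. Put
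\[
 P_j=\partial_1^{k_1}\cdots\partial_j^{k_j}P,\qquad
 Q_j=\partial_1^{Nk_1}\cdots\partial_j^{Nk_j}P^N,\qquad
 K_j=\sup_{\HH^{m+1}}\Big|\arg P_j-\frac1N\arg Q_j\Big| .
\]
Then $K_0=0$. Fix $j\ge1$ and $(x,u)\in\HH^{m+1}$, and consider
\[
 p(y)=P_{j-1}(x+y\delta_j,u),\qquad q(y)=Q_{j-1}(x+y\delta_j,u).
\]
Their zeros lie in the open lower half-plane. Their degrees are at least $k_j+2$ and $Nk_j+2$, since the corresponding derivatives of $P_{j-1}$ and $Q_{j-1}$ are nonzero, hence stable. With the inherited branches of the logarithms, \eqref{eq:derivative} shows that $\arg p_{k_j}=\arg P_j(x,u)$ and $\arg q_{Nk_j}=\arg Q_j(x,u)$.

The value $\Sigma(\log q)$ for the index $Nk_j$ is $N$ times the value $\Sigma(\frac1N\log q)$ for the index $k_j$. Apply Lemma~\ref{th:phase} to $p$ and $q$, and \eqref{eq:contraction} to $\log p$ and $\frac1N\log q$. This gives $K_j\le K_{j-1}+\pi+\pi/N$. Hence $K_m\le m\pi(1+1/N)$, and \eqref{eq:limit} concludes.
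\end{proof}

\section{First Order: All Parameters Are Allowed}\label{sec:first}

We return to the network. For $N\ge1$ and $j\in\Z^m$, define the entire function
\[
 Z_{N,j}(s)=\sum_{\substack{y_e\ge0\\ \sum_e y_ea_e=Nb+j}}\ \prod_e\frac{(N\lambda_e\,e^{sc_e})^{y_e}}{y_e!}.
\]
With $Z=Z_{1,0}$, we have $\mean(e^{sX})=Z(s)/Z(0)$. So the function $\Delta=\log Z-f$ satisfies
\[
 \Delta^{(r)}(0)=\kappa_r(X)-f^{(r)}(0)\qquad(r\ge1).
\]

For real $s$, let $T_N=\sum_e\tilde Y_ea_e$, where the $\tilde Y_e$ are independent Poisson variables of parameters $N\mu_e(s)$. The definition of $\mu_e(s)$ gives
\begin{equation}\label{eq:tilt}
 Z_{N,j}(s)=e^{Nf(s)-j\cdot\theta(s)}\,\proba(T_N=Nb+j).
\end{equation}
The vector $T_N$ is a sum of $N$ independent copies of $T_1$, which has mean $b$ and covariance $L(s)$. The support of $T_1$ contains $0$ and the $a_e$, which generate $\Z^m$. By the lattice local limit theorem \citep[Section~22]{BR76}, the probability in \eqref{eq:tilt} is asymptotic to $(2\pi N)^{-m/2}\det L(s)^{-1/2}$ for fixed $j$. Thus, for real $s$, as $N\to\infty$,
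\begin{equation}\label{eq:real}
 \log Z-\frac1N\log Z_{N,0}\to\Delta,\qquad \log Z_{N,0}-\log Z_{N,\delta_v}\to\theta_v .
\end{equation}

Let $\Omega$ be the strip $|\im s|<\pi$, and put $\theta_0=0$.

\begin{lemma}[Analytic Continuation]\label{th:strip}
The functions $\Delta$ and $\theta_v$ extend holomorphically to $\Omega$. There, $|\im\Delta|\le m\pi$ and $|\im(\theta_v-\theta_w)|\le\pi$ for all vertices $v,w$.
\end{lemma}

\begin{proof}
Attach a symbol $x_e^-$ to the tail of each arc $e$, and a symbol $x_e^+$ to its head. At a vertex $v\ne0$, the symbol is $x_v$. At the vertex $0$, it is $u$ if $e\in S$ and $1$ otherwise. Then $x_e^-/x_e^+=x^{a_e}u^{c_e}$. Write $\prod_ex_e^+=x^du^{d_0}$, and for $M\ge1$ define
\[
 P_M=\prod_e\Big(x_e^++\frac{\lambda_e}Mx_e^-\Big)^M .
\]
Similar products are used to count orientations of graphs, see \citet{CS20}. Each linear factor has positive imaginary part on $\HH^{m+1}$, so $P_M$ is stable. For $u=e^s$,
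\begin{equation}\label{eq:binomial}
 u^{-NMd_0}\,[x^{N(Md+b)+j}]P_M^N
 =\sum_{\sum_e y_ea_e=Nb+j}\ \prod_e\binom{NM}{y_e}\Big(\frac{\lambda_e\,e^{sc_e}}M\Big)^{y_e}.
\end{equation}
By dominated convergence, this tends to $Z_{N,j}(s)$ locally uniformly as $M\to\infty$.

Unless it is identically zero, the function \eqref{eq:binomial} has no zero in $\Omega$, by stability, positivity and conjugation. By Hurwitz's theorem, the same is true of $Z_{N,j}$, and the logarithms that are real on $\R$ converge. Apply the first inequality of Lemma~\ref{th:powers} to $P_M$ and the second to $P_M^N$. The powers of $u$ cancel. Letting $M\to\infty$, we get for $0<\im s<\pi$ and large $N$
\[
 \Big|\im\Big(\log Z-\frac1N\log Z_{N,0}\Big)\Big|\le m\pi\Big(1+\frac1N\Big),\qquad
 0\le\im(\log Z_{N,0}-\log Z_{N,\delta_v})\le\pi .
\]
Conjugation gives the corresponding bounds in the lower half of $\Omega$. By the theorems of Montel and Vitali, the convergence \eqref{eq:real} extends to $\Omega$, and the limits satisfy the stated bounds.
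\end{proof}

\subsection{Cumulants}

Write $\Delta(s)=\sum_rd_rs^r$, with real coefficients. For $0<\rho<\pi$ and $r\ge1$,
\begin{equation}\label{eq:taylor}
 |d_r|\rho^r=\frac1\pi\Big|\int_0^{2\pi}\im\Delta(\rho e^{i\alpha})\sin(r\alpha)\,d\alpha\Big|\le4m .
\end{equation}
Letting $\rho\to\pi$ gives the third bound of item~\ref{it:first}.

For the first two, let $\psi(s)=1/(1+e^{-s})$. The function $\im\Delta$ is harmonic and bounded by $m\pi$ for $0<\im s<\pi$, and it vanishes on $\R$. The Poisson kernel of the upper side of this strip is
\[
 \frac{\sin y}{2\pi(\cosh t+\cos y)}=\frac1\pi\im\psi(t+iy).
\]
So $\im\Delta(s)=\int_\R\xi(t)\im\psi(s-t)\,dt$ for some measurable $\xi$ with $|\xi|\le m$. Differentiating in the vertical direction gives $\Delta'(s)=\int_\R\xi(t)\psi'(s-t)\,dt$ for real $s$. Hence
\[
 |\Delta'(0)|\le m\int_\R\psi'=m,\qquad |\Delta''(0)|\le m\int_\R|\psi''|=\frac m2 .
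\]

\subsection{Gaussian approximation}

We use the real-root argument of \citet{H67}. For $N=1$, $j=0$ and large $M$, the function \eqref{eq:binomial} is a power of $u$ times a real-rooted polynomial with nonnegative coefficients. Once normalized, it is the generating function of a shifted sum of independent Bernoulli variables. By the Berry--Esseen inequality with the constant of \citet{S10}, such a sum, of standard deviation $\sigma>0$, is within Kolmogorov distance $0.56/\sigma$ of the Gaussian law with the same mean and variance. Laws and moments converge as $M\to\infty$. So, if $\sigma^2=\var(X)>0$,
\begin{equation}\label{eq:BE}
 d_{\mathrm{Kol}}\big(X,\mathcal N(\mean(X),\sigma^2)\big)\le0.56/\sigma .
\end{equation}

Item~\ref{it:gauss} is trivial unless $V>(m+1)^2$. In that case $|\sigma^2/V-1|\le m/(2V)\le1/8$ by item~\ref{it:first}. Changing first the variance and then the mean of the Gaussian law, we get
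\[
 d_{\mathrm{Kol}}\big(X,\mathcal N(E,V)\big)
 \le\frac{0.56}\sigma+\frac{|\log(\sigma/\sqrt V)|}{\sqrt{2\pi e}}+\frac{m}{\sqrt{2\pi V}}
 \le\frac{0.6+0.13+0.4\,m}{\sqrt V},
\]
which proves item~\ref{it:gauss}.

\section{Second Order: The Resistances Are Small}\label{sec:second}

We now prove item~\ref{it:second}. By Cauchy's inequalities, it is enough to show that
\[
 \mE(s)=\Delta(s)-g(s)+\frac m2\log(2\pi)
\]
is holomorphic and $O(mR)$ on a disc of absolute radius. For complex $s$, bounding the Fourier integrand by its modulus can lose a factor exponential in $m$. We therefore estimate the Fourier integral for real $s$ only, and use Lemma~\ref{th:strip} to leave the real line.

In this section, $C$ denotes absolute constants that may change from line to line. We will choose a small absolute $\varepsilon\le1/8$, and then a small $\eta\le\varepsilon$. We assume $mR\le\eta$. Write $\mu_e=\mu_e(0)$, $L=L(0)$, $q(t)=t^TLt$ and $R_e=a_e^TL^{-1}a_e$. The Cauchy--Schwarz inequality and a trace computation give
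\begin{equation}\label{eq:electric}
 t_v^2\le R\,q(t),\qquad R_e\le4R,\qquad\sum_e\mu_eR_e=m .
\end{equation}

The estimate \eqref{eq:taylor} also applies to $\theta_v$, with $1$ in place of $m$. For $|s|\le1$, it gives $|\theta_v(s)-\theta_v(0)|\le2|s|$ and $|\Delta(s)-\Delta(0)|\le2m|s|$. On the disc $\mathbb D=\{|s|<1/20\}$, we thus have $|\mu_e(s)/\mu_e-1|\le1/2$. Therefore
\[
 L(s)=L^{1/2}(I+K(s))L^{1/2},
\]
where $K(s)$ is holomorphic, symmetric, and of operator norm at most $1/2$. In particular, $g$ and $\mE$ are holomorphic on $\mathbb D$, and
\begin{equation}\label{eq:apriori}
 |\mE(s)-\mE(0)|\le Cm\qquad(s\in\mathbb D).
\end{equation}

\subsection{A Gaussian integral, for complex $s$}

Define $\Gamma(s)=L^{-1/2}(I+K(s))^{-1/2}$ by the binomial series. Then $\Gamma(s)^TL(s)\Gamma(s)=I$, and the second factor of $\Gamma(s)$ has norm at most $\sqrt2$. For $z\in\R^m$, put
\[
 \ell_e(z)=a_e^T\Gamma(s)z,\qquad W(z)=\sum_e\mu_e|\ell_e(z)|^4 .
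\]
The coefficient vector of $\ell_e$ has squared norm at most $2R_e$, and $\sum_e\mu_e|\ell_e(z)|^2\le2|z|^2$. Let $z$ be a standard Gaussian vector, and let $\|\cdot\|_j$ be the associated $L^j$ norm. By \eqref{eq:electric},
\begin{equation}\label{eq:W}
 W(z)\le16R|z|^4,\qquad\mean(W)\le12\sum_e\mu_eR_e^2\le48\,mR .
\end{equation}

Let $\mB$ be the ball $|z|^2\le\varepsilon/R$, on which $|\ell_e|^2\le8\varepsilon\le1$. Let $\Pi$ be the nearest point projection onto $\mB$, which is odd and $1$-Lipschitz. With $\chi(y)=e^{iy}-1-iy+y^2/2$, define
\[
 \Psi(z)=\sum_e\mu_e(s)\,\chi(\ell_e(\Pi z)),\qquad J(s)=\mean(e^{\Psi(z)}).
\]
The function $J$ is holomorphic on $\mathbb D$. For $|y|\le1$, we have $\chi(y)=-iy^3/6+O(|y|^4)$ and $\chi'(y)=O(|y|^2)$. The cubic part of $\Psi$ is odd, so it has mean zero. Using the Cauchy--Schwarz inequality for the gradient, we find
\begin{equation}\label{eq:Psi}
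 |\Psi(z)|\le C\sqrt\varepsilon\,|z|^2,\qquad|\mean(\Psi)|\le CmR,\qquad|\nabla\Psi(z)|\le C\,W(\Pi z)^{1/2}\quad\text{a.e.}
\end{equation}

As in other high-dimensional Laplace expansions \citep{K24}, the remainder is controlled by Gaussian concentration. We use the following form, which is the inequality of Maurey and Pisier applied to the function $|\cdot|^j$ \citep[Theorem~2.2]{P86}.

\begin{lemma}[Gaussian Moments]\label{th:pisier}
For every Lipschitz function $F:\R^m\to\mathbb C$ and every $j\ge2$, we have $\|F-\mean(F)\|_j\le C\sqrt j\,\big\||\nabla F|\big\|_j$.
\end{lemma}

The function $W^{1/4}$ is a seminorm, so it is $2R^{1/4}$-Lipschitz by \eqref{eq:W}. Lemma~\ref{th:pisier} gives
\[
 \|W^{1/2}\|_j=\|W^{1/4}\|_{2j}^2\le C(\sqrt{mR}+j\sqrt R).
\]
This is at most $Cj\sqrt{mR}$ for all $j$, and at most $C\sqrt{j\varepsilon}$ for $j\le\varepsilon/R$. We always have $W(\Pi z)\le W(z)$. For $j>\varepsilon/R$, we also have $W(\Pi z)^{1/2}\le4\varepsilon/\sqrt R\le4\sqrt{j\varepsilon}$. A second use of Lemma~\ref{th:pisier}, with \eqref{eq:Psi}, yields
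\[
 \|\Psi\|_j\le Cj\min\big(\sqrt{jmR},\sqrt\varepsilon\big)\qquad(j\ge2).
\]
So far, no constant depends on $\varepsilon$. We fix $\varepsilon$ so small that $|\Psi(z)|\le|z|^2/4$ and that the series below converges. Since $j!\ge(j/e)^j$,
\begin{equation}\label{eq:J}
 |J(s)-1|\le|\mean(\Psi)|+\sum_{j\ge2}\frac{\|\Psi\|_j^j}{j!}
 \le CmR+mR\sum_{j\ge2}jC^j\varepsilon^{(j-2)/2}\le CmR\qquad(s\in\mathbb D).
\end{equation}

\subsection{The Fourier integral, for real $s$}

Let $s\in\mathbb D$ be real. By \eqref{eq:tilt} and Fourier inversion,
\[
 e^{\mE(s)}=\frac{\sqrt{\det L(s)}}{(2\pi)^{m/2}}\int_{[-\pi,\pi]^m}
 \exp\Big(\sum_e\mu_e(s)\big(e^{ia_e\cdot t}-1-ia_e\cdot t\big)\Big)\,dt .
\]
The ellipsoid $\Gamma(s)\mB$ lies in the cube, since $t_v^2\le Rq(t)\le2\varepsilon$ on it. The substitution $t=\Gamma(s)z$ shows that its contribution is exactly $\mean(e^\Psi\mathbf 1_\mB)$. Since $|\Psi|\le|z|^2/4$, this differs from $J(s)$ by at most $2^me^{-\varepsilon/(8R)}$.

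On the rest of the cube, $q(t)\ge2\varepsilon/(3R)$, and the integrand has modulus at most $e^{-U(t)/4}$, where
\[
 U(t)=\sum_e\mu_e|e^{ia_e\cdot t}-1|^2 .
\]
Put $\hat t=(|t_1|,\dots,|t_m|)$. For $y,y'\in[-\pi,\pi]$ we have $|e^{iy}-e^{iy'}|\ge\frac2\pi\big||y|-|y'|\big|$, so
\[
 U(t)\ge\frac4{\pi^2}\,q(\hat t).
\]
If some $|t_v|$ exceeds $\pi/2$, this and \eqref{eq:electric} give $U(t)\ge1/R$. Otherwise all $|a_e\cdot t|\le\pi$, and $U(t)\ge\frac4{\pi^2}q(t)$. In both cases $U(t)\ge\varepsilon/(4R)$ outside the ellipsoid. The integral over that region is therefore at most
\[
 e^{-\varepsilon/(32R)}\int_{[-\pi,\pi]^m}e^{-U(t)/8}\,dt
 \le e^{-\varepsilon/(32R)}\,2^m\int_{\R^m}e^{-q(y)/(2\pi^2)}\,dy
 \le\frac{C^me^{-\varepsilon/(32R)}}{\sqrt{\det L}} .
\]
As $\det L(s)\le(3/2)^m\det L$ and $m\le\eta/R$, we conclude that, for $\eta$ small enough,
\begin{equation}\label{eq:tiny}
 |e^{\mE(s)}-J(s)|\le C^me^{-\varepsilon/(32R)}\le e^{-\varepsilon/(64R)}\qquad(s\in\mathbb D\cap\R).
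\end{equation}

\subsection{From the diameter to the disc}

For $\eta$ small enough, the right-hand sides of \eqref{eq:J} and \eqref{eq:tiny} are at most $1/4$. Then $F=\mE-\Log J$ is holomorphic on $\mathbb D$. By \eqref{eq:tiny}, $|F|\le Ce^{-\varepsilon/(64R)}$ on the real diameter. In particular $|\mE(0)|\le C$, so \eqref{eq:apriori} gives $|F|\le Cm$ on $\mathbb D$.

In each half of $\mathbb D$, the harmonic measure of the diameter, seen from a point with $|s|\le1/40$, is at least an absolute constant $\omega>0$. Since $\log|F|$ is subharmonic,
\[
 |F(s)|\le Cm\,e^{-\omega\varepsilon/(64R)}\le CmR\qquad(|s|\le1/40).
\]
With \eqref{eq:J}, this gives $|\mE(s)|\le CmR$ for $|s|\le1/40$, and item~\ref{it:second} follows.

\section{Optimality: Copies of the Two-Skellam Network}\label{sec:sharp}

To prove item~\ref{it:sharp}, glue $m$ copies of the network of \eqref{eq:two} at the vertex $0$, and let $S$ consist of all arcs of types $A$ and $B$. Denote the function in \eqref{eq:two} by $y(s)$. Then $f=my$, $g=-\frac m2\log y$ and $R=1/y(0)$. Summing in each copy over the common value of $Y_A+Y_D$ and $Y_B+Y_C$, we obtain
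\[
 Z(s)=\Big(\sum_{j\ge0}\frac{(y(s)/2)^{2j}}{j!^2}\Big)^m=I_0(y(s))^m .
\]
The modified Bessel function has the classical expansion
\[
 \log I_0(y)=y-\frac12\log(2\pi y)+\frac1{8y}+O(|y|^{-2})\qquad(|y|\to\infty,\ |\arg y|\le\pi/4).
\]
For fixed $\tau$ and $r$, as $n\to\infty$, we deduce, uniformly in $m$,
\begin{equation}\label{eq:next}
 \kappa_r(X)-f^{(r)}(0)-g^{(r)}(0)=\frac m8\Big(\frac1y\Big)^{(r)}(0)+O\Big(\frac m{n^2}\Big).
\end{equation}

First keep only the arcs of types $A$ and $C$, with $\tau_A=\tau_C=1$, so that $y(s)=2ne^{s/2}$. The right-hand side of \eqref{eq:next} is asymptotic to $(-1/2)^r\,mR/8$. So the order in item~\ref{it:second} is attained for every $r$, and the error does not tend to $0$ when $mR$ has a positive limit. For fixed $m$, we have $\mean(X)-E\to E'=-m/4$ and $\var(X)\sim V=mn/2$. By \eqref{eq:BE},
\[
 \proba(X\le E)-\frac12\ge\frac1{\sqrt V}\Big(\frac m{4\sqrt{2\pi}}-0.56-o(1)\Big),
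\]
so the linear growth in $m$ in item~\ref{it:gauss} is necessary.

Now take all four coefficients $\tau$ equal to $1$. Then $y(s)=4n\cosh(s/2)$, and $\var(X)-V\to V'=-m/8$ for fixed $m$. This completes the proof of Proposition~\ref{th:main}.

\section{Extension: Any Linear Statistic of the Flow}

The definitions of $X$, $f$ and $g$ make sense for any real vector $c=(c_e)$. Call $c$ \emph{elementary} if it is built as before from a set of arcs incident to a single vertex, not necessarily the vertex $0$.

\begin{proposition}
Items~\ref{it:first} and~\ref{it:second} of Proposition~\ref{th:main} hold for every $c=\sum_{j=1}^dt_jc^{(j)}$, where the $c^{(j)}$ are elementary and the real numbers $t_j$ satisfy $\sum_j|t_j|\le1$. In particular, they hold whenever $\sum_e|c_e|\le1$.
\end{proposition}

Any other vector $c$ is covered by rescaling. The proof uses the classical cross theorem, stated in \citet[Theorem~3]{JP03}. We specialize it to the subset $\R$ of $\Omega$, whose relative extremal function is $|\im s|/\pi$.

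\begin{lemma}[Cross Theorem]\label{th:cross}
Let $F$ be a function on $\bigcup_{j=1}^d\R^{j-1}\times\Omega\times\R^{d-j}$ that is holomorphic in each variable when the other variables are real. Then $F$ extends holomorphically to the tube $\sum_j|\im s_j|<\pi$.
\end{lemma}

The extension takes no new value. Indeed, if $F$ omits the value $w$, then $1/(F-w)$ also extends, and the product of the extensions of $F-w$ and $1/(F-w)$ is $1$ by the identity theorem.

Consider $\Delta$ and $\theta_v-\theta_w$ as functions of $(s_1,\dots,s_d)\in\R^d$, by replacing $sc_e$ with $\sum_js_jc_e^{(j)}$ in their definitions. These quantities do not depend on which vertex is labelled $0$, because the conservation law at any one vertex follows from the others. When all variables but one are fixed and real, Lemma~\ref{th:strip} therefore applies, with the fixed variables absorbed in the parameters $\lambda_e$. By Lemma~\ref{th:cross}, the functions extend to the tube, with the same bounds on their imaginary parts.

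Restricting them to the line $(st_1,\dots,st_d)$ proves Lemma~\ref{th:strip} for the vector $c$. The only facts about $c$ used in the proofs of items~\ref{it:first} and~\ref{it:second} are that lemma, the identity \eqref{eq:tilt}, and the bound $|c_e|\le1$. All three hold here, so the proposition follows.

\end{document}
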